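# Learning Opinions in Social Networks without VC Theory

Claude

*Autonomous unpublished manuscript*

**Abstract**

Conitzer, Panigrahi and Zhang showed that the opinions in a stable random network can be learned efficiently, with a number of samples governed by the expected width of the network. We give a short, self-contained proof of their theorem for their algorithm. A chain decomposition and a geometric series take the place of VC theory. The proof also removes a logarithmic factor, so the sample bound becomes optimal up to a constant.

## 1. Introduction

Imagine that a recall notice has been spreading among the customers of a store by word of mouth. The store wants to know whom the notice has reached, but it can only ask the customers who happen to walk in. It knows who tends to talk to whom, though not which conversations took place.

Conitzer, Panigrahi and Zhang (2020), henceforth CPZ, formalized this kind of problem and gave a natural algorithm for it. Simulate the network several times, fit the observed answers as well as possible in each simulation, and let the fitted hypotheses vote. An analysis of this algorithm has to answer two questions:

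- Why is a hypothesis fitted on the wrong graph accurate on the nodes that were not observed?
- Why is the vote accurate with high probability, when all voters were trained on the same observations?

For the first question, CPZ invoke a noise-tolerant VC theorem, which they state with a remark on how to adapt the classical proof. Written out, that route requires symmetrization, the Sauer–Shelah lemma and multiplicative tail bounds. For the second, they tune an accuracy parameter for each simulated graph, take a union bound over the graphs, and apply a Chernoff bound to the parameters.

We answer both questions with one quantity, the exponential moment of the error. On a graph of width $w$, the mistakes of any feasible hypothesis form prefixes of $2w$ fixed lists, so this moment is bounded by a geometric series. Convexity then carries the bound over to the vote, however the voters are correlated.

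### 1.1. Our Results

**Theorem 1.1** (Main Result, Informal)**.** *On an $(\varepsilon_0,\delta_0)$-stable random network of expected width $d$, for any $\varepsilon\ge 20\varepsilon_0$ and $\delta\ge 2\delta_0$, the CPZ algorithm achieves error at most $\varepsilon$ with probability at least $1-\delta$, in polynomial time, from*
$$O\left(\frac{d+\log(1/\delta)}{\varepsilon}\right)$$
*samples. This bound is optimal up to a constant factor, already for deterministic networks.*

The main theorem of CPZ has $d\log(1/\varepsilon)$ in place of $d$, and its proof takes $\varepsilon\ge24\varepsilon_0$ and $\delta\ge3\delta_0$. It therefore follows from the theorem above.

We use no result from CPZ or from learning theory. Besides the inequalities of Jensen and Markov, we need only the polynomial-time computability of minimum cuts (Edmonds & Karp, 1972) and Dilworth's theorem, whose short proof is recalled in a footnote.

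### 1.2. Related Work

The closest work is that of CPZ, and we know of no other proof of their theorem. The model, the stability condition and the algorithm are theirs. We also keep three steps of their analysis: comparing each fitted hypothesis with the propagation from the true seed set, truncating error bounds at 1, and losing a factor of 2 in the vote. A later paper (Conitzer et al., 2022) studies networks whose nodes have individual features.

On a single graph, the problem is known as monotone classification. Fitting by a minimum cut goes back to Picard (1976); see also Tao & Wang (2021). Chain decompositions were used for active monotone classification by Tao (2018; 2025) and Tao & Wang (2021). In particular, Tao splits each chain in two to count label queries. We use such a split to control the error of a passive learner.

Our rounding of error sets is an instance of the standard bracketing method. Local entropy conditions are known to remove logarithmic factors from risk bounds for a fixed class (Zhivotovskiy, 2017; Zhivotovskiy & Hanneke, 2018). The nearest relative of our moment bound is Lemma 4 of Zhivotovskiy (2017), which is proved by bracketing, peeling and Bernstein's inequality. Using exponential moments to avoid union bounds is also an established technique (see Grünwald et al., 2023). Our contribution is the direct moment calculation along chains, and the proof of the CPZ theorem that results from it.

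Optimal PAC bounds for general VC classes have recently received new proofs, some of them short (Rawal & Zhivotovskiy, 2026; Mathiasen et al., 2026; Hanneke & Shaeiri, 2026). These works concern other learners and a fixed hypothesis class, whereas the class here is random.

## 2. Preliminaries

Logarithms are natural, $[k]=\{1,\dots,k\}$, and $\triangle$ denotes symmetric difference. For a set $A$, we write $A(u)$ for the indicator of $u\in A$.

### 2.1. Closed Sets and Width

Let $G$ be a directed graph on a set $V$ of $n\ge1$ nodes. A set of nodes is *closed* if no edge leaves it. A *chain* is a sequence of distinct nodes, each of which can reach all later ones. An *antichain* is a set of nodes none of which can reach another. The *width* of $G$ is the largest size of an antichain. We keep the notation $\mathrm{VC}(G)$ of CPZ for the width, which equals the VC dimension of the family of closed sets.

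**Theorem 2.1** (Dilworth, 1950)**.** *The nodes of $G$ can be partitioned into $\mathrm{VC}(G)$ chains.*[^1]

[^1]: The following proof is due to Tverberg (1967). Contracting strongly connected components, we may assume that reachability is a partial order $P$ of width $w$. Induct on $|P|$, and take an inclusion-maximal chain $C$. If $P\setminus C$ has width less than $w$, partition it and add $C$. Otherwise take an antichain $A\subseteq P\setminus C$ of size $w$. Let $P^-$ and $P^+$ consist of the elements weakly below, respectively weakly above, some element of $A$. Their union is $P$ and their intersection is $A$. By maximality of $C$, its top is outside $P^-$ and its bottom is outside $P^+$. So by induction each of $P^-$ and $P^+$ splits into $w$ chains, which end, respectively start, at the elements of $A$. Join these chains along $A$.

### 2.2. The Learning Problem

A *network* is a distribution $\mathcal G$ over directed graphs on $V$. Its expected width is $d=\mathbb E_{G\sim\mathcal G}[\mathrm{VC}(G)]$, so $1\le d\le n$. Fix a seed set $S_0\subseteq V$ and a distribution $\mathcal D$ on $V$, both unknown to the learner. Let $R_G$ be the set of nodes reachable from $S_0$ in $G$. This set is closed in $G$.

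Nature draws a hidden graph $G^*\sim\mathcal G$, and the set of active nodes is $S_\infty=R_{G^*}$. The learner receives $m$ nodes $u_i\sim\mathcal D$ with labels $o_i=S_\infty(u_i)$, and may draw graphs of its own from $\mathcal G$. All draws are independent. For $H,A\subseteq V$, write
$$\mathrm{err}(H)=\mathcal D(H\triangle S_\infty),\qquad N(A)=\sum_{i\in[m]}A(u_i).$$
Thus $N(H\triangle S_\infty)$ is the number of samples that $H$ mislabels. An *$(\varepsilon,\delta)$-learner* outputs $H$ with $\mathrm{err}(H)\le\varepsilon$ with probability at least $1-\delta$.

## 3. Warmup: Deterministic Networks

We begin with one fixed graph. The following observation is the only use of the width in the upper bound. It allows an arbitrary target, because $S_\infty$ need not be closed in a simulated graph.

**Proposition 3.1.** *Let $G$ have width $w$, and let $S_\infty$ be any subset of $V$. Then $V$ can be partitioned into ordered, possibly empty lists $L_1,\dots,L_{2w}$ such that, for every closed set $H$, the set $H\triangle S_\infty$ meets each list in a prefix.*

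*Proof.* Partition $V$ into $w$ chains. From each chain form two lists: its nodes in $S_\infty$ in chain order, and its other nodes in reverse order. A closed set $H$ omits an initial part of the chain and contains the rest. Its mistakes on the first list are the nodes it omits, and its mistakes on the second are the nodes it contains. Both are prefixes. □

Deterministic networks also supply the lower bound, as they do in CPZ. We include the classical argument (Blumer et al., 1989; Ehrenfeucht et al., 1989) for completeness. Strongly connected graphs must be excluded, since one sample suffices for them.

**Proposition 3.2.** *Let $G$ be a deterministic network of width $w$ that is not strongly connected, and let $0<\varepsilon\le1/16$ and $0<\delta\le1/4$. An algorithm that is an $(\varepsilon,\delta)$-learner for all $S_0$ and $\mathcal D$ needs $m\ge(w+\log(1/\delta))/(96\varepsilon)$ samples.*

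*Proof.* Let $q=\max\{w-1,1\}\ge w/2$. If $w\ge2$, take an antichain $a_0,\dots,a_q$. If $w=1$, take nodes $a_0,a_1$ such that $a_0$ cannot reach $a_1$. Give $a_0$ mass $1-8\varepsilon$, and give each of the *light* nodes $a_1,\dots,a_q$ mass $8\varepsilon/q$. Seed $a_0$ and a uniformly random subset of the light nodes. The labels of the light nodes are then independent fair bits.

Let $F$ be the event that at least $q/2$ light nodes are unsampled. Given $F$, with probability at least $1/2$ the learner mislabels at least half of these nodes, and so has error at least $2\varepsilon$. Hence $\Pr[F]\le2\delta$. On the other hand, $\Pr[F]\ge1-16\varepsilon m/q$ by Markov's inequality, and $\Pr[F]\ge(1-8\varepsilon)^m\ge e^{-16\varepsilon m}$. Since $2\delta\le\min\{1/2,\sqrt\delta\}$, we get $32\varepsilon m\ge\max\{w/2,\log(1/\delta)\}$, which implies the claim. □

## 4. The General Case: Random Networks

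### 4.1. Stability of Networks

CPZ show that small width alone does not make a random network learnable from few samples. They therefore require that a typical outcome be close, on average, to an independent simulation.

**Definition 4.1** (Stable Networks; CPZ)**.** A network $\mathcal G$ is *$(\varepsilon_0,\delta_0)$-stable* with respect to $\mathcal D$ if, for every seed set, with probability at least $1-\delta_0$ over $G^*\sim\mathcal G$,
$$\mathbb E_{G\sim\mathcal G}\big[\mathcal D(R_G\triangle R_{G^*})\big]\le\varepsilon_0.\tag{1}$$

### 4.2. The Algorithm and Its Analysis

We restate the CPZ algorithm and its subroutine.

> **Algorithm 1** Voting over Simulated Graphs
>
> **Input:** sample access to $\mathcal G$, labeled nodes $\{(u_i,o_i)\}_{i\in[m]}$, and $\varepsilon,\delta$.
>
> 1. Draw $\theta=\lceil(100/\varepsilon)\log(1/\delta)\rceil$ independent graphs $G^{(1)},\dots,G^{(\theta)}$ from $\mathcal G$.
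> 2. For each $k\in[\theta]$, run Algorithm 2 on $G^{(k)}$ and all the labeled nodes to obtain $H^{(k)}$.
> 3. Return the set of nodes that belong to at least $\theta/2$ of the sets $H^{(k)}$.

> **Algorithm 2** Fitting a Closed Set
>
> **Input:** a graph $G$ and labeled nodes $\{(u_i,o_i)\}_{i\in[m]}$.
>
> 1. Give every edge of $G$ infinite capacity, and add a source $s$ and a sink $t$.
> 2. For each $i\in[m]$, add a separate edge of capacity 1: the edge $(s,u_i)$ if $o_i=1$, and $(u_i,t)$ if $o_i=0$.
> 3. Return the nodes of $V$ on the source side of any minimum $s$–$t$ cut.

**Theorem 4.1** (Learning in Stable Networks)**.** *Let $\mathcal G$ be $(\varepsilon_0,\delta_0)$-stable with respect to $\mathcal D$, with expected width $d$, and let $S_0$ be any seed set. Let $\varepsilon\in(0,1]$ and $\delta\in(0,1)$ satisfy $\varepsilon\ge20\varepsilon_0$ and $\delta\ge2\delta_0$. If*
$$m\ge\frac{400\,(d+\log(1/\delta))}{\varepsilon},$$
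*then with probability at least $1-\delta$, the output $H$ of Algorithm 1 satisfies $\mathrm{err}(H)\le\varepsilon$. The running time is polynomial in $n$ and $m$, and hence is $\mathrm{poly}(n,1/\varepsilon,\log(1/\delta))$ for $m$ of the displayed order.*

Deterministic networks are $(0,0)$-stable for every $\mathcal D$, so this theorem and Proposition 3.2 together give Theorem 1.1.

*Proof of Theorem 4.1.* Since $d\ge1$, we have $\theta\le m/4$. The algorithm computes $\theta$ minimum cuts, each on $n+2$ nodes and at most $n^2+m$ edges. With $d\le n$, this gives the running time.

For correctness, we first record what the cut computes.

**Lemma 4.1.** *Algorithm 2 returns a closed set $H$ that minimizes $N(H\triangle S_\infty)$ among closed sets.*

*Proof.* The cut with source side $\{s\}\cup H$ has finite capacity exactly when $H$ is closed, as $H=\emptyset$ is. The unit edge of sample $i$ leaves the source side exactly when $H(u_i)\ne o_i$. So each finite cut has capacity $N(H\triangle S_\infty)$. □

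The next lemma replaces the VC theorem. We round the mass of the mistakes on each list down to a multiple of $4/m$, and sum over the possible results.

**Lemma 4.2.** *Fix a graph $G$ of width $w$, a closed set $S$, and any target $S_\infty\subseteq V$. Let $H$ be the output of Algorithm 2, and put $r=\min\{1,\ 4\,\mathrm{err}(S)+12w/m\}$. Then, over the draw of the sample nodes,*
$$\mathbb E\big[e^{\lambda\,\mathrm{err}(H)}\big]\le e^{\lambda r}\qquad\text{for all }0<\lambda\le m/4.$$

*Proof.* The claim is trivial if $r=1$, so assume $r<1$. By Jensen's inequality for the concave map $x\mapsto x^{4\lambda/m}$, it suffices to treat $\lambda=m/4$. In that case $\lambda r=m\,\mathrm{err}(S)+3w$.

Take the lists of Proposition 3.1, and define a random vector $J\in\mathbb Z_{\ge0}^{2w}$ by
$$J_\ell=\big\lfloor\lambda\,\mathcal D\big((H\triangle S_\infty)\cap L_\ell\big)\big\rfloor.$$
Writing $|J|$ for the sum of its entries, we have $\lambda\,\mathrm{err}(H)\le|J|+2w$.

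Fix a possible value $j$ of $J$. From each list $L_\ell$ take the shortest prefix of mass at least $j_\ell/\lambda$, and let $A$ be the union of these prefixes. Let $B=S\triangle S_\infty$. Neither $A$ nor $B$ depends on the sample, and $\mathcal D(A)\ge4|j|/m$.

If $J=j$, then $A\subseteq H\triangle S_\infty$ by Proposition 3.1, and so $N(A)\le N(B)$ by Lemma 4.1. Since $2^{b-a}\le1+b-a/2$ for $a,b\in\{0,1\}$, independence of the samples gives
$$\Pr[J=j]\le\mathbb E\big[2^{N(B)-N(A)}\big]\le\Big(1+\mathcal D(B)-\tfrac12\mathcal D(A)\Big)^m\le e^{m\,\mathrm{err}(S)-2|j|}.$$
Multiplying by $e^{|j|+2w}$ and summing over $j$, we get
$$\mathbb E\big[e^{\lambda\,\mathrm{err}(H)}\big]\le e^{m\,\mathrm{err}(S)+2w}\sum_{j\in\mathbb Z_{\ge0}^{2w}}e^{-|j|}=\frac{e^{m\,\mathrm{err}(S)+2w}}{(1-1/e)^{2w}}\le e^{m\,\mathrm{err}(S)+3w},$$
because $(1-1/e)^{-2}<2.6<e$. □

We now turn to the vote $H$ returned by Algorithm 1. Fix a hidden graph $G^*$ that satisfies (1). For $k\in[\theta]$, let
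$$X_k=\mathrm{err}(H^{(k)}),\qquad r_k=\min\Big\{1,\ 4\,\mathrm{err}(R_{G^{(k)}})+\frac{12\,\mathrm{VC}(G^{(k)})}{m}\Big\}.$$
Each $r_k$ depends only on $G^{(k)}$, so the $r_k$ are i.i.d. By (1),
$$\mathbb E[r_k]\le4\varepsilon_0+12d/m\le0.23\,\varepsilon.$$

Wherever the vote is wrong, at least $\theta/2$ voters are wrong. Hence $\theta\,\mathrm{err}(H)/2\le\sum_kX_k$. Write $\mathbb E_u$ for the expectation over the sample nodes with all graphs held fixed. Convexity of the exponential, followed by Lemma 4.2 with $\lambda=\theta$ and $S=R_{G^{(k)}}$, gives
$$\mathbb E_u\Big[e^{\sum_k(X_k-r_k)}\Big]\le\frac1\theta\sum_{k\in[\theta]}\mathbb E_u\Big[e^{\theta(X_k-r_k)}\Big]\le1.$$
Multiply by $e^{\sum_kr_k}$ and average over the simulated graphs. Since $e^x\le1+2x$ on $[0,1]$,
$$\mathbb E\big[e^{\theta\,\mathrm{err}(H)/2}\big]\le\mathbb E\big[e^{\sum_kr_k}\big]\le\big(1+2\,\mathbb E[r_1]\big)^\theta\le e^{0.46\,\varepsilon\theta}.$$
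By Markov's inequality, $\Pr[\mathrm{err}(H)>\varepsilon]\le e^{-0.04\,\varepsilon\theta}\le\delta^4\le\delta^2$.

Finally, $G^*$ satisfies (1) with probability at least $1-\delta/2$. The overall probability of success is therefore at least
$$(1-\delta/2)(1-\delta^2)=(1-\delta)\big(1+\delta(1-\delta)/2\big)\ge1-\delta.\qquad\square$$

## 5. Conclusion and Future Research

The CPZ algorithm attains the optimal worst-case sample complexity up to a constant, and an elementary moment calculation is enough to show it. The statistical argument uses the structure of closed sets only through Proposition 3.1. It therefore applies to any random hypothesis class whose error sets are prefixes of a few fixed disjoint lists. It would be interesting to find a similar description for the heterogeneous networks of Conitzer et al. (2022). Another direction is to determine the sample complexity of each individual random network, since the lower bound here, like that of CPZ, comes from deterministic ones.

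## References

Blumer, A., Ehrenfeucht, A., Haussler, D., and Warmuth, M. K. Learnability and the Vapnik–Chervonenkis dimension. *Journal of the ACM*, 36(4):929–965, 1989.

Conitzer, V., Panigrahi, D., and Zhang, H. Learning opinions in social networks. In *International Conference on Machine Learning*, PMLR 119, 2020.

Conitzer, V., Panigrahi, D., and Zhang, H. Learning influence adoption in heterogeneous networks. In *AAAI Conference on Artificial Intelligence*, 2022.

Dilworth, R. P. A decomposition theorem for partially ordered sets. *Annals of Mathematics*, 51(1):161–166, 1950.

Edmonds, J. and Karp, R. M. Theoretical improvements in algorithmic efficiency for network flow problems. *Journal of the ACM*, 19(2):248–264, 1972.

Ehrenfeucht, A., Haussler, D., Kearns, M., and Valiant, L. A general lower bound on the number of examples needed for learning. *Information and Computation*, 82(3):247–261, 1989.

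Grünwald, P. D., Pérez-Ortiz, M. F., and Mhammedi, Z. Exponential stochastic inequality. arXiv:2304.14217, 2023.

Hanneke, S. and Shaeiri, A. Adversarially robust PAC learning with optimal VC rates. arXiv:2609.24260, 2026.

Mathiasen, M. E., Qian, J., and Zhivotovskiy, N. An optimal agnostic PAC algorithm. arXiv:2608.06363, 2026.

Picard, J.-C. Maximal closure of a graph and applications to combinatorial problems. *Management Science*, 22(11):1268–1272, 1976.

Rawal, D. and Zhivotovskiy, N. Majority-of-three is optimal. arXiv:2606.13614, 2026.

Tao, Y. Entity matching with active monotone classification. In *ACM Symposium on Principles of Database Systems*, 2018.

Tao, Y. Monotone classification with relative approximations. arXiv:2506.10775, 2025.

Tao, Y. and Wang, Y. New algorithms for monotone classification. In *ACM Symposium on Principles of Database Systems*, 2021.

Tverberg, H. On Dilworth's decomposition theorem for partially ordered sets. *Journal of Combinatorial Theory*, 3:305–306, 1967.

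Zhivotovskiy, N. Optimal learning via local entropies and sample compression. arXiv:1706.01124, 2017.

Zhivotovskiy, N. and Hanneke, S. Localization of VC classes: Beyond local Rademacher complexities. *Theoretical Computer Science*, 742:27–49, 2018.
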